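\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Complete Solutions to Tropical Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The problem of minimizing $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c$ is considered over a linearly ordered radicable idempotent semifield. A theorem of Krivulin gives the minimum and all regular solutions in closed form. We prove this theorem in full from the semifield axioms, without eigenvectors, the block-triangular form of matrices, or solvability criteria for linear inequalities. The lower bound is obtained by iterating one inequality, and its attainment requires one use of the pigeonhole principle. The same argument solves a related constrained problem and yields the extremal property of the spectral radius. A numerical example is included.
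\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems stated over semirings with idempotent addition. One of its earliest results, due to Cuninghame-Green \cite{Cuninghamegreen1962} (see also Engel and Schneider \cite{Engel1975}), identifies the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ with the spectral radius $\lambda$ of the matrix $\bm{A}$. Project scheduling leads to the more general objective function
$$
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c.
$$
For $c=\mathbb{0}$, Krivulin \cite{Krivulin2012} derived the lower bound $\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}$, which turned out not to be sharp in general. The exact minimum and all regular solutions were found in \cite[Theorem~5]{Krivulin2015Extremal}.

The proof of that theorem treats the value of the objective function as a parameter, solves a system of inequalities for each value of the parameter, and determines when the solution set is nonempty. It has two substantial prerequisites. The first is the extremal property of $\lambda$, which is derived from the existence of regular eigenvectors of irreducible matrices, and from the block-triangular form of reducible ones. The second is the general solution of $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ in \cite[Theorem~2]{Krivulin2015Multi}, which rests on an earlier solution for irreducible matrices, on the block-triangular form, and on an identity for the Kleene star of a sum. The parametric method was later extended to further constraints in \cite{Krivulin2017}. Parsons, Sergeev and Wang \cite{Parsons2023} approached such problems over the max-plus semifield through mean-payoff games, and reproved in this way a closed-form solution to a constrained problem without the term $\bm{x}^{-}\bm{A}\bm{x}$.

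In this paper, we give a proof that needs neither prerequisite. If the objective function takes the value $t$ at $\bm{x}$, then $\bm{A}^{m}\bm{x}\leq t^{m}\bm{x}$ for all $m$. Every term in the formula for the minimum, apart from the trivial term $c$, is bounded by $t$ as an immediate consequence. Since the sharp bound is then known in advance, no parametric system has to be solved, and it remains only to substitute the proposed solutions. Reducible and irreducible matrices are not distinguished at any point.

The theorems below are Krivulin's, and the tools are classical. The plan of bounding the objective function and then attaining the bound is that of \cite{Krivulin2012}. Our lower bound is a matrix form of the usual device of adding difference constraints along a path. The only auxiliary statement combines the inequality of Carr\'e \cite{Carre1971} with a standard description of subeigenvectors; see Sergeev, Schneider and Butkovi\v{c} \cite[Proposition~2.5]{Sergeev2009} and \cite[Lemma~2]{Krivulin2015Extremal}. Our contribution is the short derivation of the theorem from this statement alone. We prove the statement as well, so that no result is quoted in any proof.

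Section~\ref{S-prelim} fixes the notation, and Section~\ref{S-ineq} contains the auxiliary statement. The main theorem and its constrained counterpart are proved in Section~\ref{S-opt}. Eigenvalues appear only in Section~\ref{S-eig}, where their extremal property is obtained as a consequence.

\section{Preliminary definitions and results}
\label{S-prelim}

We use the setting and notation of \cite{Krivulin2015Extremal}. Further background can be found in Butkovi\v{c} \cite{Butkovic2010}.

\subsection{Idempotent semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative semiring in which $x\oplus x=x$ for all $x$, and every nonzero element is invertible. The sign $\otimes$ is not written. The order defined by $x\leq y$ if and only if $x\oplus y=y$ is assumed to be linear. Thus, a finite sum equals its greatest term, and both operations are monotone.

We also assume that the roots $a^{1/m}$ exist for all $a\in\mathbb{X}$ and integers $m\geq1$. Since powers are strictly increasing, $a^{1/m}\leq t$ is equivalent to $a\leq t^{m}$. A standard example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$, where $a^{1/m}$ is the ordinary quotient $a/m$.

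\subsection{Matrix algebra}

Matrices and vectors are added and multiplied by means of $\oplus$ and $\otimes$, and compared entry by entry. The identity matrix is $\bm{I}=\bm{A}^{0}$. For a matrix $\bm{A}=(a_{ij})\in\mathbb{X}^{n\times n}$, we write
$$
\tr\bm{A}=\bigoplus_{i=1}^{n}a_{ii},
\qquad
\Tr(\bm{A})=\bigoplus_{m=1}^{n}\tr\bm{A}^{m},
\qquad
\bm{A}^{\ast}=\bigoplus_{m=0}^{n-1}\bm{A}^{m}.
$$
The spectral radius of $\bm{A}$ is
\begin{equation}
\lambda=\bigoplus_{m=1}^{n}\tr^{1/m}(\bm{A}^{m}).
\label{E-lambda}
\end{equation}
Its familiar description as the greatest eigenvalue is not used in the solution of the problems, but is verified for completeness in Lemma~\ref{L-eig}.

A vector is regular if none of its entries is $\mathbb{0}$. The conjugate transpose of a regular column $\bm{x}=(x_{i})$ is the row $\bm{x}^{-}=(x_{i}^{-1})$, and that of a regular row is the column defined in the same way. For any regular $\bm{x}$, any vector $\bm{v}$ and any scalar $t$, we have
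\begin{equation}
\bm{x}^{-}\bm{v}\leq t
\quad\Longleftrightarrow\quad
\bm{v}\leq t\bm{x},
\label{E-rule}
\end{equation}
because both sides say that $x_{i}^{-1}v_{i}\leq t$ for all $i$. Note also that $\tr\bm{A}\leq\bm{x}^{-}\bm{A}\bm{x}$, since the right-hand side contains the terms $x_{i}^{-1}a_{ii}x_{i}=a_{ii}$.

\section{Solution to a linear inequality}
\label{S-ineq}

The following known statement is the only auxiliary result that we need.

\begin{lemma}\label{L-star}
Let $\bm{A}\in\mathbb{X}^{n\times n}$ be a matrix with $\Tr(\bm{A})\leq\mathbb{1}$. Then, every vector $\bm{x}=\bm{A}^{\ast}\bm{u}$ satisfies $\bm{A}\bm{x}\leq\bm{x}$. Conversely, $\bm{A}\bm{x}\leq\bm{x}$ implies $\bm{x}=\bm{A}^{\ast}\bm{x}$.
\end{lemma}
\begin{proof}
Consider a term $a_{i_{0}i_{1}}\cdots a_{i_{n-1}i_{n}}$ of an entry of $\bm{A}^{n}$. Two of its $n+1$ indices coincide, say $i_{r}=i_{r+k}$ with $k\geq1$. The product of the $k$ factors between them is at most $\tr\bm{A}^{k}\leq\mathbb{1}$. The other factors form a term of the same entry of $\bm{A}^{n-k}$ (a diagonal entry of $\bm{I}$ if $k=n$). Hence $\bm{A}^{n}\leq\bm{A}^{\ast}$, and so $\bm{A}\bm{A}^{\ast}\leq\bm{A}^{\ast}$, which gives the first assertion.

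If $\bm{A}\bm{x}\leq\bm{x}$, then $\bm{A}^{m}\bm{x}\leq\bm{x}$ for all $m\geq0$, with equality for $m=0$. Summation gives $\bm{A}^{\ast}\bm{x}=\bm{x}$.
\end{proof}

\section{Tropical optimization problems}
\label{S-opt}

\subsection{Unconstrained problem}

Let $\bm{A}\in\mathbb{X}^{n\times n}$, $\bm{p},\bm{q}\in\mathbb{X}^{n}$ and $c\in\mathbb{X}$ be given. We look for all regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
\begin{equation}
\text{minimize}\quad
f(\bm{x})=\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c.
\label{P-main}
\end{equation}

\subsubsection{Solution to unconstrained problem}

\begin{theorem}[{\cite[Theorem~5]{Krivulin2015Extremal}}]\label{T-main}
Suppose that $\bm{A}$ has spectral radius $\lambda>\mathbb{0}$ and that $\bm{q}$ is regular. Then, the minimum in \eqref{P-main} is
\begin{equation}
\mu=\lambda\oplus\bigoplus_{m=1}^{n}(\bm{q}^{-}\bm{A}^{m-1}\bm{p})^{1/(m+1)}\oplus c,
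\label{E-mu}
\end{equation}
and a regular vector $\bm{x}$ attains it if and only if, for some $\bm{u}$,
\begin{equation}
\bm{x}=(\mu^{-1}\bm{A})^{\ast}\bm{u},
\qquad
\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}(\mu^{-1}\bm{A})^{\ast})^{-}.
\label{E-sol}
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{E-rule}, a regular vector $\bm{x}$ satisfies $f(\bm{x})\leq t$ if and only if
\begin{equation}
\bm{A}\bm{x}\leq t\bm{x},
\qquad
\bm{p}\leq t\bm{x},
\qquad
\bm{q}^{-}\bm{x}\leq t,
\qquad
c\leq t.
\label{I-level}
\end{equation}
Take any regular $\bm{x}$ and $t=f(\bm{x})$. Iteration of the first inequality gives $\bm{A}^{m}\bm{x}\leq t^{m}\bm{x}$. Therefore, for all $m\geq1$,
\begin{gather*}
\tr\bm{A}^{m}\leq\bm{x}^{-}\bm{A}^{m}\bm{x}\leq t^{m},
\\
\bm{q}^{-}\bm{A}^{m-1}\bm{p}
\leq t\bm{q}^{-}\bm{A}^{m-1}\bm{x}
\leq t^{m}\bm{q}^{-}\bm{x}
\leq t^{m+1}.
\end{gather*}
Together with $c\leq t$, this shows that $\mu\leq f(\bm{x})$.

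Now put $\bm{M}=\mu^{-1}\bm{A}$. The definition of $\mu$ gives, term by term,
$$
\Tr(\bm{M})=\bigoplus_{m=1}^{n}\mu^{-m}\tr\bm{A}^{m}\leq\mathbb{1},
\qquad
\bm{q}^{-}\bm{M}^{\ast}\bm{p}
=\bigoplus_{m=1}^{n}\mu^{1-m}\bm{q}^{-}\bm{A}^{m-1}\bm{p}\leq\mu^{2}.
$$
The row $\bm{q}^{-}\bm{M}^{\ast}\geq\bm{q}^{-}$ is regular, so by \eqref{E-rule} the bounds in \eqref{E-sol} mean that
\begin{equation}
\bm{p}\leq\mu\bm{u},
\qquad
\bm{q}^{-}\bm{M}^{\ast}\bm{u}\leq\mu.
\label{I-u}
\end{equation}
They hold for $\bm{u}=\mu^{-1}\bm{p}$. Thus, the interval in \eqref{E-sol} is nonempty and contains its upper end, which is a regular vector.

If $\bm{u}$ satisfies \eqref{I-u}, then $\bm{x}=\bm{M}^{\ast}\bm{u}$ satisfies \eqref{I-level} with $t=\mu$, because $\bm{M}\bm{x}\leq\bm{x}$ by Lemma~\ref{L-star}, and $\bm{x}\geq\bm{u}$. Moreover, $\bm{x}$ is regular whenever $\bm{u}$ is. Hence, the minimum is $\mu$, and every regular vector \eqref{E-sol} attains it.

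Conversely, a regular solution $\bm{x}$ satisfies \eqref{I-level} with $t=\mu$. Then $\bm{x}=\bm{M}^{\ast}\bm{x}$ by Lemma~\ref{L-star}, and so \eqref{I-u} holds for $\bm{u}=\bm{x}$.
\end{proof}

The proof shows that $\bm{u}$ may always be taken regular. The assumption $\lambda>\mathbb{0}$ serves only to invert $\mu$, and can be weakened to $\mu>\mathbb{0}$.

Note that the one combinatorial fact used is itself a special case of the theorem. Indeed, let $\mathbb{0}<\lambda\leq\mathbb{1}$, let $\bm{u}$ be regular, and take $\bm{p}=\bm{0}$, $\bm{q}=\bm{A}^{\ast}\bm{u}$ and $c=\mathbb{1}$. Then $\mu=\mathbb{1}$, the vector $\bm{u}$ satisfies \eqref{I-u}, and the theorem asserts that $\bm{A}\bm{A}^{\ast}\bm{u}\leq\bm{A}^{\ast}\bm{u}$. For such $\bm{A}$ and $\bm{u}$, any proof of the theorem must therefore establish the first assertion of Lemma~\ref{L-star}.

\subsubsection{Numerical example}

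In $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$, take
$$
\bm{A}=\begin{pmatrix}1&5\\ \mathbb{0}&1\end{pmatrix},
\qquad
\bm{p}=\begin{pmatrix}0\\2\end{pmatrix},
\qquad
\bm{q}=\begin{pmatrix}-2\\0\end{pmatrix},
\qquad
c=0.
$$
We have $\lambda=1$, $\bm{q}^{-}\bm{p}=2$ and $\bm{q}^{-}\bm{A}\bm{p}=9$, so that $\mu=\max(1,2/2,9/3,0)=3$. In ordinary notation, the estimate $\bm{q}^{-}\bm{A}\bm{p}\leq t^{3}$ says that the three terms $2+x_{1}$, $5+x_{2}-x_{1}$ and $2-x_{2}$ of the objective function add up to $9$, and hence one of them is at least $3$. Formula \eqref{E-sol} becomes
$$
\bm{x}=\begin{pmatrix}0&2\\ \mathbb{0}&0\end{pmatrix}\bm{u},
\qquad
\begin{pmatrix}-3\\-1\end{pmatrix}\leq\bm{u}\leq\begin{pmatrix}1\\-1\end{pmatrix}.
$$
This gives the unique solution $x_{1}=1$, $x_{2}=-1$, at which all three terms equal~$3$.

\subsection{Constrained problem}

The same argument applies to the second problem solved in \cite{Krivulin2015Extremal}. For given $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$ and $\bm{p},\bm{g}\in\mathbb{X}^{n}$, we look for all regular vectors $\bm{x}$ that
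\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p},\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}.
\end{aligned}
\label{P-con}
\end{equation}

\begin{theorem}[{\cite[Theorem~8]{Krivulin2015Extremal}}]\label{T-con}
Suppose that $\bm{A}$ has spectral radius $\lambda>\mathbb{0}$ and that $\Tr(\bm{B})\leq\mathbb{1}$. Then, the minimum in \eqref{P-con} is
$$
\theta=\lambda\oplus\bigoplus_{k=1}^{n-1}\ \bigoplus_{1\leq i_{1}+\cdots+i_{k}\leq n-k}
\tr^{1/k}(\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{k}}),
$$
where $i_{1},\ldots,i_{k}\geq0$, and a regular vector $\bm{x}$ is a solution if and only if, for some $\bm{u}$,
$$
\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u},
\qquad
\bm{u}\geq\theta^{-1}\bm{p}\oplus\bm{g}.
$$
\end{theorem}
\begin{proof}
Let $\bm{W}$ range over the words of length $1,\ldots,n$ in the letters $\bm{A}$ and $\bm{B}$, read as matrix products, and let $k(\bm{W})$ count the letters $\bm{A}$. A word that contains $\bm{A}$ can be shifted cyclically to begin with $\bm{A}$, which preserves its trace. Since the words without $\bm{B}$ account for $\lambda$, we have
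$$
\theta=\bigoplus_{k(\bm{W})\geq1}\tr^{1/k(\bm{W})}(\bm{W}).
$$

By \eqref{E-rule}, a regular $\bm{x}$ is feasible with objective value at most $t$ if and only if
\begin{equation}
\bm{A}\bm{x}\leq t\bm{x},
\qquad
\bm{B}\bm{x}\leq\bm{x},
\qquad
\bm{p}\leq t\bm{x},
\qquad
\bm{g}\leq\bm{x}.
\label{I-level2}
\end{equation}
Iteration of the first two inequalities gives $\tr\bm{W}\leq\bm{x}^{-}\bm{W}\bm{x}\leq t^{k(\bm{W})}$, and thus $\theta\leq t$.

Now put $\bm{M}=\theta^{-1}\bm{A}\oplus\bm{B}$. Multiplying out the powers of $\bm{M}$, we obtain $\Tr(\bm{M})=\bigoplus_{\bm{W}}\theta^{-k(\bm{W})}\tr\bm{W}\leq\mathbb{1}$, where the words without $\bm{A}$ are covered by the assumption on $\bm{B}$. For $t=\theta$, system \eqref{I-level2} reads $\bm{M}\bm{x}\leq\bm{x}$, $\bm{x}\geq\theta^{-1}\bm{p}\oplus\bm{g}$. By Lemma~\ref{L-star} and the inequality $\bm{M}^{\ast}\bm{u}\geq\bm{u}$, its solutions are exactly the vectors $\bm{M}^{\ast}\bm{u}$ with $\bm{u}\geq\theta^{-1}\bm{p}\oplus\bm{g}$. Choosing $\bm{u}$ regular gives a regular solution, so the bound $\theta$ is attained.
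\end{proof}

\section{Extremal property of eigenvalues}
\label{S-eig}

With $\bm{B}=\bm{0}$ and $\bm{p}=\bm{g}=\bm{0}$, Theorem~\ref{T-con} yields the extremal property \cite[Lemma~4]{Krivulin2015Extremal}, from which the original proofs start.

\begin{corollary}
If $\bm{A}$ has spectral radius $\lambda>\mathbb{0}$, then the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over regular vectors is $\lambda$. It is attained exactly at the regular vectors of the form $\bm{x}=(\lambda^{-1}\bm{A})^{\ast}\bm{u}$.
\end{corollary}

Finally, we recall the classical argument (see \cite{Butkovic2010}) which shows that the above statements do not change if the spectral radius is defined as the greatest eigenvalue. Here, $\nu$ is an eigenvalue of $\bm{A}$ if $\bm{A}\bm{y}=\nu\bm{y}$ for some $\bm{y}\ne\bm{0}$.

\begin{lemma}\label{L-eig}
Let $\lambda$ be given by \eqref{E-lambda}. Then, no eigenvalue of $\bm{A}$ exceeds $\lambda$. If $\lambda>\mathbb{0}$, then $\lambda$ is an eigenvalue.
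\end{lemma}
\begin{proof}
Let $\bm{A}\bm{y}=\nu\bm{y}$ with $\nu>\mathbb{0}$ and $\bm{y}\ne\bm{0}$. For each $i$ with $y_{i}\ne\mathbb{0}$, choose $j$ such that $a_{ij}y_{j}=\nu y_{i}$; then $y_{j}\ne\mathbb{0}$. The map $i\mapsto j$ has a cycle of some length $m\leq n$. Multiplying the equalities along this cycle and cancelling the entries of $\bm{y}$, we get $\nu^{m}\leq\tr\bm{A}^{m}$, and so $\nu\leq\lambda$.

If $\lambda>\mathbb{0}$, put $\bm{M}=\lambda^{-1}\bm{A}$. Then $\tr(\bm{M}\bm{M}^{\ast})=\Tr(\bm{M})=\mathbb{1}$, and hence $(\bm{M}\bm{M}^{\ast})_{ii}=\mathbb{1}$ for some $i$. By Lemma~\ref{L-star}, $\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\bm{M}^{\ast}$. Therefore, the $i$th column $\bm{y}$ of $\bm{M}^{\ast}$ is nonzero and satisfies $\bm{M}\bm{y}=\bm{y}$, that is, $\bm{A}\bm{y}=\lambda\bm{y}$.
\end{proof}

\end{document}
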